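# A Proof of the Waiting Time Dilemma for Ergodic Single-Chain Weighting Schemes

Claude

*Autonomous unpublished manuscript*

Dynamic weighting lets a Markov chain cross probability barriers freely and corrects the bias with a weight, whose mean turns out to be infinite. This article proves that the infinite mean is unavoidable for a broad class of samplers. The class consists of all single-chain schemes that accept or reject proposals, and update an arbitrary memory and weight, from the Metropolis ratios alone. For any countable set of ratio values we construct one test problem on a countably infinite state space. Suppose that a scheme has a stationary version on this problem that is consistent and has finite mean weight. Then, on every problem with those ratio values on which it is ergodic, it makes each transition at most as often as the Metropolis algorithm. If proposals of ratio 1 are always accepted, a rapidly regenerating test problem suffices. The first result extends to schemes that see a finite-valued label, with Metropolis replaced by one fixed umbrella sampler. The condition on the mean is sharp: a rejection-free rule with weight tail $O(1/w)$ is consistent on these test problems, suitably chosen. For a fixed finite nonreversible proposal, that rule is consistent uniformly over all targets.

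KEY WORDS: Dynamic weighting; Importance sampling; Metastability; Metropolis algorithm; Peskun ordering; Umbrella sampling.

## 1. INTRODUCTION

Much of Monte Carlo computation rests on the algorithm of Metropolis et al. (1953) and Hastings (1970). Given a target $\pi$ and a proposal chain $T$, it accepts a move from $x$ to $y$ with probability $\min\{1,r(x,y)\}$, where

$$r(x,y)=\frac{\pi(y)T(y,x)}{\pi(x)T(x,y)}.$$

In equilibrium this move occurs with frequency $\min\{\pi(x)T(x,y),\pi(y)T(y,x)\}$. The time needed to pass between two modes is therefore exponential in the height of the barrier between them.

Umbrella sampling (Torrie and Valleau 1977) and simulated tempering (Marinari and Parisi 1992) lower the barrier by a bias that must be tuned to the problem. Wong and Liang (1997) proposed a rule that needs no such bias. Their *dynamic weighting* chain accepts moves that Metropolis would refuse and records the discrepancy in a weight, which is updated from the ratios $r$. Liu, Liang, and Wong (2001) proved that its Q-type version is positive recurrent for finite nonreversible proposals. They argued that the weighted average converges to the right answer, but very slowly, because the weight has infinite mean. In their account, the method exchanges an effectively infinite waiting time for an infinite weight.

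Is this exchange a defect of the particular rules, or is it forced? A better rule might use any amount of memory and any formula for the weight. It need not be reversible, and its unweighted equilibrium need not be $\pi$.

We show that the exchange is forced for schemes that keep a single state and see only the ratios. For each countable set of ratio values there is one countable test problem, the same for all schemes, with the following property. If a scheme is consistent with finite stationary mean weight on the test problem, then it is no faster than Metropolis across any edge of any problem with those ratio values on which it is ergodic (Theorem 1). Memory and weights leave the frequencies of moves in exactly the form found by Hastings. If the scheme always accepts proposals of ratio 1, the test problem can be a very easy one, and the weights are then superfluous wherever the scheme is ergodic (Theorem 2). Once an infinite mean is allowed, the dependence on the barrier can be removed altogether (Theorem 3).

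The closest classical result is that of Peskun (1973) and Tierney (1998), in which the competing rules are reversible, memoryless, and unweighted. Andrieu and Livingstone (2021) extended their ordering to certain nonreversible chains, and Chen, Lovász, and Pak (1999) gave conductance bounds for lifted chains. These results start from an invariance or balance condition, whereas here the balance condition is the conclusion. Acceptance rules with memory appear in Creutz (1983) and Neal (2020). Webber, Aristoff, and Simpson (2020) found a martingale obstruction to the consistency of unbiased splitting methods. Our weights need not be martingales or satisfy any one-step identity.

The proof borrows two ideas. Attaching rarely visited states to a chain is a familiar source of impossibility results (e.g., Asmussen, Glynn, and Thorisson 1992). Comparing systems by weak contact, and defining a potential by an extremal problem, are methods of thermodynamics (e.g., Lieb and Yngvason 1999). A scheme that is too fast on some problem acts as a pump there, and weakly linked copies of that problem form pumps in series.

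Section 2 defines the schemes, and Section 3 develops the pumping argument. Section 4 proves the two impossibility theorems, and Section 5 proves the converse. Section 6 gives examples, and Section 7 discusses the limits of the results.

## 2. WEIGHTING SCHEMES WITH MEMORY

### 2.1 Definitions

A *problem* consists of a countable set $\mathcal X$ with at least two states, a positive probability vector $\pi$, and an irreducible proposal $T$ with $T(x,y)>0$ exactly when $T(y,x)>0$. Each state also has a *label* $\ell(x)$ in a fixed finite set. The label is whatever the sampler may see of the state, such as a temperature index. The main case is the *unlabeled* one, in which there is only one label.

A proposal from $x$ to $y$ shows the sampler the *signal*

$$s(x,y)=(\ell(x),\ell(y),r(x,y)).$$

We say that $s=(i,j,\rho)$ starts at $i$, and we write $\rho(s)=\rho$ and $\bar s=(j,i,1/\rho)$. In the unlabeled case a signal is just a ratio.

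A *scheme* consists of a measurable memory space $\mathcal M$, a measurable weight $w:\mathcal M\to[0,\infty)$, and, for each signal $s$, two nonnegative kernels $K_s^+,K_s^-$ on $\mathcal M$ whose sum is Markov. From $(X_t,M_t)=(x,m)$ it makes the following move.

- Draw $y$ from $T(x,\cdot)$, and let $s=s(x,y)$.
- With probability $K_s^+(m,dm')$, accept and go to $(y,m')$. With probability $K_s^-(m,dm')$, reject and go to $(x,m')$.

The acceptance probability is $\alpha_s(m)=K_s^+(m,\mathcal M)$. With $0/0=0$, the estimate of $\pi(x)$ is

$$\hat\pi_n(x)=\frac{\sum_{t<n}w(M_t)I(X_t=x)}{\sum_{t<n}w(M_t)}.$$

The Metropolis algorithm has a one-point memory. The Q-type move with threshold 1 has $\mathcal M=[1,\infty)$ and $w(m)=m$. It accepts with probability $\min\{1,mr\}$, and it replaces $m$ by $\max\{1,mr\}$ on acceptance and by $am$ on rejection, where $a>1$.

*Definition 1.* A scheme is *ergodic* on a problem if there is a probability measure $\mu$ such that, from every initial state and for every bounded measurable $f$,

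$$n^{-1}\sum_{t<n}f(X_t,M_t)\to\mu(f)\quad\text{almost surely}.$$

We also require that $\mu(x,\mathcal M)>0$ for all $x$ and that $\mu(w)>0$. The value $\mu(w)=\infty$ is allowed.

Such a $\mu$ is stationary. The long-run frequency of moves from $x$ to $y$ is the *flux*

$$F(x,y)=T(x,y)\int\alpha_{s(x,y)}(m)\,\mu(x,dm).$$

*Definition 2.* A scheme is *finite-mean consistent* on a problem if it has a stationary distribution $\mu$ with $\mu(w)<\infty$ such that, starting from $\mu$, $\hat\pi_n(x)\to\pi(x)$ in probability for every $x$.

Under Definition 2 the chain visits every state infinitely often, and

$$\int w(m)\,\mu(x,dm)=\mu(w)\,\pi(x). \tag{1}$$

Indeed, by Birkhoff's theorem the numerator and denominator of $\hat\pi_n(x)$, divided by $n$, converge almost surely and in mean to limits $L_x$ and $L$. On $\{L=0\}$ all weights vanish almost surely. Consistency thus forces $L>0$ and $L_x=\pi(x)L$. Equation (1) says that $\mu$ is correctly weighted in the sense of Wong and Liang (1997).

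### 2.2 Notations and Assumptions

Fix a countable set $\mathcal S$ of signals that is closed under $s\mapsto\bar s$. An *$\mathcal S$-problem* is one whose signals all lie in $\mathcal S$. Any countable collection of problems fits into one such set.

We describe a problem by the array $Q(x,y)=\pi(x)T(x,y)$. Conversely, any summable nonnegative array with symmetric connected support defines a problem, through

$$q(x)=\sum_yQ(x,y),\qquad \pi\propto q,\qquad T(x,y)=\frac{Q(x,y)}{q(x)},\qquad r(x,y)=\frac{Q(y,x)}{Q(x,y)}.$$

Rescaling an array does not change the problem. Adding new edges does not change the signals on the old ones.

For a positive function $\phi$ of the label, put

$$\pi_\phi(x)\propto\pi(x)\phi(\ell(x)),\qquad F_\phi(x,y)=\min\{\pi_\phi(x)T(x,y),\ \pi_\phi(y)T(y,x)\}.$$

This is the flux of the umbrella sampler with bias $\phi$. In the unlabeled case it is the Metropolis flux.

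If a scheme is ergodic on a problem and $s\in\mathcal S$ starts at $\ell(x)$, define

$$\kappa(x,s)=\frac1{\pi(x)}\int\alpha_s(m)\,\mu(x,dm).$$

This makes sense even if no edge at $x$ carries $s$. By definition,

$$F(x,y)=\pi(x)T(x,y)\,\kappa(x,s(x,y)). \tag{2}$$

We use the convention $0\cdot\infty=0$.

## 3. TRAPS AND THEIR GAINS

Throughout this section the scheme is fixed and arbitrary.

A *trap with entry signal $s$* is the array of an $\mathcal S$-problem on a set $G\cup\{\partial\}$, together with a marked state $z\in G$. We require that $\partial$ have exactly one neighbor $e\in G$ and no loop, with $Q(\partial,e)=1$ and $s(\partial,e)=s$. Start the scheme at $(e,m)$, and let $\zeta$ be the hitting time of $\partial$. The *gain* of the trap is

$$\Phi_G(m)=\frac1{q(z)}\,E\sum_{t<\zeta}w(M_t)I(X_t=z).$$

It compares the weight deposited at $z$ during one visit to the trap with the mass of $z$. For a finite measure $\nu$ on $\mathcal M$, define

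$$\gamma_s(\nu)=\sup_G\int\Phi_G\,d\nu,\qquad \Gamma(s)=\inf\{\gamma_s(\nu):\nu(\mathcal M)=1\},$$

where the supremum is over traps with entry signal $s$. Thus $\gamma_s(\nu)\ge\Gamma(s)\nu(\mathcal M)$. The function $\Gamma$ depends only on the scheme and on $\mathcal S$.

The *shape* of a trap is its graph, together with its labels, signals, and mark. There are countably many finite shapes. For each, fix a countable dense set of traps of that shape, and call these traps *standard*.

*Lemma 1.* The supremum defining $\gamma_s(\nu)$ may be restricted to standard traps.

*Proof.* Restrict a given trap to finite connected sets that contain $\partial,e,z$ and increase to the whole. Replace each restriction by a sufficiently close standard trap of the same shape. All entries and row sums then converge to those of the given trap, and the signals on the retained edges are unchanged.

Now $q(z)\int\Phi_G\,d\nu$ is a sum over finite sequences of proposals and decisions. Each term is a product of entries of $T$, multiplied by a nonnegative factor determined by the signals and decisions. Fatou's lemma gives the result. ∎

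The next lemma places one trap behind another.

*Lemma 2.* Let $H$ be a trap with entry signal $s$ and row sums $q$. Let $y\in H$, and let $s'\in\mathcal S$ start at $\ell(y)$. For every finite measure $\nu$,

$$\gamma_s(\nu)\ \ge\ \frac{\Gamma(s')}{q(y)}\,E_\nu\sum_{t<\zeta}\alpha_{s'}(M_t)I(X_t=y), \tag{3}$$

where $E_\nu$ refers to the scheme in $H$, started at the entry state with memory distributed as $\nu$.

*Proof.* Fix $n$, and define the finite measure

$$\nu'=\frac1{q(y)}E_\nu\sum_{t<\min(\zeta,n)}I(X_t=y)K_{s'}^+(M_t,\cdot).$$

Let $G$ be a trap with entry signal $s'$, row sums $q_G$, and mark $z$. Multiply its array by $\epsilon$ and attach it to $H$ by identifying its state $\partial$ with $y$. The result, marked at $z$, is a trap with entry signal $s$. Its row sum at $z$ is $\epsilon q_G(z)$.

Put $b=q(y)/\{q(y)+\epsilon\}$. In the new trap the old proposal probabilities at $y$ are multiplied by $b$, and entry into $G$ is proposed with probability $b\epsilon/q(y)$. Retain only the histories in which the first such proposal is made at a time $t<\min(\zeta,n)$ and is accepted. They enter $G$ with a memory measure of at least $b^n\epsilon\nu'$. The ensuing visit deposits at $z$ an expected weight of at least

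$$b^n\epsilon\,q_G(z)\int\Phi_G\,d\nu'.$$

Hence $\gamma_s(\nu)\ge b^n\int\Phi_G\,d\nu'$. Letting $\epsilon\to0$ and taking the supremum over $G$ gives $\gamma_s(\nu)\ge\Gamma(s')\nu'(\mathcal M)$. Finally, let $n\to\infty$. ∎

Any $\mathcal S$-problem can be made into a trap. Choose a state $x$, a signal $s\in\mathcal S$ starting at $\ell(x)$, and a number $N>0$. Let $H_N(x,s)$ consist of the array $N\pi(\cdot)T(\cdot,\cdot)$ and the two entries

$$Q(\partial,x)=1,\qquad Q(x,\partial)=1/\rho(s),$$

with $\partial$ labeled so that the entry signal is $\bar s$. Inside this trap the scheme runs as in the original problem, except that at each visit to $x$ an exit with signal $s$ is proposed with probability

$$\eta=\{1+N\rho(s)\pi(x)\}^{-1}. \tag{4}$$

The row sum at a state $y$ lies between $N\pi(y)$ and $N\pi(y)/(1-\eta)$.

*Lemma 3.* Suppose that the scheme is ergodic on an $\mathcal S$-problem. Let $x,y$ be states of that problem, and let $s,s'\in\mathcal S$ start at $\ell(x),\ell(y)$, respectively.

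(a) $\Gamma(\bar s)>0$. Moreover, $\Gamma(\bar s)=\infty$ if $\kappa(x,s)=0$.

(b) If $\kappa(x,s)>0$, then

$$\Gamma(\bar s)\,\kappa(x,s)\ \ge\ \rho(s)\,\Gamma(s')\,\kappa(y,s'). \tag{5}$$

*Proof.* Let $f\ge0$ be measurable. For integer $N$, run the scheme in $H_N(x,s)$ from $(x,m)$, and put

$$u_N(m)=\frac1N E\sum_{t<\zeta}f(X_t,M_t),\qquad u_*=\inf_m\liminf_{N\to\infty}u_N(m).$$

Let $\sigma$ be the time of the first exit proposal. Up to time $\sigma$, the process is the original chain stopped at its $J$th visit to $x$, where $J$ is an independent geometric variable with mean $1/\eta$.

Let $\sigma_j$ be the time of the $j$th visit to $x$ in the original chain, and put $p=\mu(x,\mathcal M)$. Ergodicity, with Fatou's lemma and bounded convergence, gives

$$\liminf_{j\to\infty}\frac1jE\sum_{t\le\sigma_j}f(X_t,M_t)\ge\frac{\mu(f)}p,\qquad \frac1j\sum_{i\le j}P(M_{\sigma_i}\in B)\to\frac{\mu(x,B)}p$$

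for every measurable $B$. Averaging over $J$ and using (4), we obtain

$$\liminf_{N\to\infty}\frac1NE\sum_{t\le\sigma}f(X_t,M_t)\ge\frac{\rho(s)\pi(x)\mu(f)}p,\qquad P(M_\sigma\in B)\to\frac{\mu(x,B)}p.$$

If the exit is rejected, the scheme starts again at $x$ with a new memory. Thus

$$u_N(m)=\frac1NE\sum_{t\le\sigma}f(X_t,M_t)+E\,(K_s^-u_N)(M_\sigma).$$

We have $\liminf_N K_s^-u_N\ge u_*(1-\alpha_s)$ pointwise. Fatou's lemma remains valid when the measures converge setwise, so

$$u_*\ge\frac{\rho(s)\pi(x)\mu(f)}p+u_*\Big\{1-\frac{\pi(x)\kappa(x,s)}p\Big\}.$$

Consequently,

$$\text{either}\quad u_*=\infty\quad\text{or}\quad u_*\,\kappa(x,s)\ge\rho(s)\mu(f). \tag{6}$$

Also, $\liminf_N\int u_N\,d\nu\ge u_*$ for every probability measure $\nu$.

For (a), take $f=w(m)I(X=z)$, with $z$ chosen so that $\mu(f)>0$, and mark $z$. Then $\Gamma(\bar s)\ge u_*/\pi(z)$, and (6) gives both claims. For (b), take $f=\alpha_{s'}(m)I(X=y)$, so that $\mu(f)=\pi(y)\kappa(y,s')$. Lemma 2 gives $\Gamma(\bar s)\ge\Gamma(s')u_*/\pi(y)$, and (6) gives (5). ∎

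Inequality (5) holds for every scheme, but it says nothing when $\Gamma$ is infinite. The role of a finite mean weight is to make $\Gamma$ finite.

## 4. SCHEMES WITH FINITE MEAN WEIGHT

### 4.1 Case A: Arbitrary Schemes

Take any finite $\mathcal S$-problem $P_0$ in which every label occurs, and a state $o$ of it. List as $G_1,G_2,\ldots$ the standard traps whose entry signal starts at $\ell(o)$. Multiply the array of $G_j$ by $\epsilon_j>0$ and attach it to $P_0$ by identifying its state $\partial$ with $o$. The $\epsilon_j$ need only be small enough to keep the total array summable.

Call the resulting test problem $P_*$. It does not depend on the scheme, and the mass added to $P_0$ can be as small as we like.

*Theorem 1.* Suppose that a scheme is finite-mean consistent on $P_*$ and is ergodic on at least one $\mathcal S$-problem in which every label occurs. Then there is a function $h:\mathcal S\to(0,\infty)$ with $h(s)=\rho(s)h(\bar s)$ such that

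$$\phi(i)=\sup\{h(s):s\text{ starts at }i\}$$

is finite for every label $i$, and the following statements hold.

(a) On every $\mathcal S$-problem on which the scheme is ergodic, there is a constant $c>0$ such that, for every edge,

$$F(x,y)=c\,\pi(x)T(x,y)\,h(s(x,y))=F(y,x)\ \le\ F_\phi(x,y).$$

(b) For each label $i$ there is a probability measure $\nu_i$ on $\mathcal M$ with the following property. On any $\mathcal S$-problem, whether or not the scheme is ergodic there, start at a state $x_0$ with memory drawn from $\nu_{\ell(x_0)}$. Then the expected number of moves from $x$ to $y$ in $n$ steps is at most

$$3n\,F_\phi(x,y)/\pi_\phi(x_0).$$

In the unlabeled case, $\pi_\phi=\pi$ and $F_\phi$ is the Metropolis flux.

*Proof.* We first show that $\Gamma$ is finite. Let $\mu$ be the stationary distribution on $P_*$ supplied by Definition 2, and let $q_*$ denote the row sums of $P_*$. By (1), there is a finite $C$ such that

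$$\int w(m)\,\mu(x,dm)\le Cq_*(x)\quad\text{for all }x. \tag{7}$$

For $s$ starting at $\ell(o)$, put $\nu^s=\int\mu(o,dm)K_s^+(m,\cdot)$.

Let $G_j$ have entry signal $s$, row sums $q_j$, and mark $z$. At each time, the stationary chain enters $G_j$ with memory measure $\epsilon_j\nu^s/q_*(o)$. Decomposing according to the last entry gives

$$\int w(m)\,\mu(z,dm)\ \ge\ \frac{\epsilon_j\,q_j(z)}{q_*(o)}\int\Phi_{G_j}\,d\nu^s.$$

Since $q_*(z)=\epsilon_jq_j(z)$, inequality (7) and Lemma 1 yield

$$\gamma_s(\nu^s)\le Cq_*(o)<\infty. \tag{8}$$

Now let $s'\in\mathcal S$ be arbitrary. Some $G_j$ contains a state that can be entered only through one edge, which carries $s'$ and leaves a state $y\in G_j$. (For its shape, take a copy of $P_0$ entered at a neighbor of $o$, and add one pendant state.) The stationary chain visits both $o$ and the pendant state infinitely often. Hence the expectation in (3) is positive when $H=G_j$, $s$ is the entry signal of $G_j$, and $\nu=\nu^s$. By (8), $\Gamma(s')<\infty$.

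Next apply Lemma 3 to a problem that contains every label and on which the scheme is ergodic. It shows that $0<\Gamma(s)<\infty$ for all $s$, and that $\kappa>0$. Taking $(y,s')=(x,s)$ in (5) gives $\Gamma(\bar s)\ge\rho(s)\Gamma(s)$. The same inequality for $\bar s$ is the reverse one, so

$$\Gamma(\bar s)=\rho(s)\Gamma(s). \tag{9}$$

We set $h=1/\Gamma$.

Consider any $\mathcal S$-problem on which the scheme is ergodic, and now let $\mu$ be the stationary distribution there. Again $\kappa>0$ by Lemma 3(a). By (9), inequality (5) becomes

$$\Gamma(s)\kappa(x,s)\ge\Gamma(s')\kappa(y,s').$$

The two pairs can be interchanged, so $\kappa(x,s)=c\,h(s)$ for a constant $c>0$. With (2) and (9), this proves the two equalities in (a).

Because acceptance probabilities are at most 1, we have $\mu(x,\mathcal M)\ge c\,\pi(x)\phi(\ell(x))$. Applied to a problem containing every label, this shows that $\phi$ is finite. In general, summing over $x$ gives

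$$c\sum_x\pi(x)\phi(\ell(x))\le1.$$

Hence $F(x,y)\le\pi_\phi(x)T(x,y)$. The symmetry of $F$ completes the proof of (a).

For (b), fix $\delta>0$ with $(1+\delta)^2\exp(1)\le3$. Choose $s$ starting at $i$ with $h(s)\ge\phi(i)/(1+\delta)$. Then choose a probability measure $\nu_i$ with

$$\gamma_{\bar s}(\nu_i)\le(1+\delta)\Gamma(\bar s)\le(1+\delta)^2\rho(s)/\phi(i).$$

Given a problem and a state $x_0$ with label $i$, form $H_N(x_0,s)$ with $N=n/\{\rho(s)\pi(x_0)\}$. Then $\eta=1/(n+1)$. A history of fewer than $n$ steps in the original problem retains at least the fraction $(1-\eta)^{n-1}$ of its probability in the trap. Lemma 2, applied at $x$ with $s'=s(x,y)$, therefore gives

$$\gamma_{\bar s}(\nu_i)\ge\frac{(1-\eta)^n}{h(s')N\pi(x)}\,E\sum_{t<n}\alpha_{s'}(M_t)I(X_t=x),$$

where the expectation refers to the original problem. This expectation, multiplied by $T(x,y)$, is the expected number of moves from $x$ to $y$. Since $(1-\eta)^n\ge\exp(-1)$, that number is at most

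$$\frac{3n\,\pi(x)T(x,y)h(s')}{\pi(x_0)\phi(i)}.$$

Finally, $\pi(x)T(x,y)h(s')=\pi(y)T(y,x)h(\bar s')$. Bounding $h$ by $\phi$ on either side gives (b). ∎

*Remark 1.* Of equation (1), the proof used only the inequality (7). Suppose that an unlabeled scheme is ergodic on $P_*$ with finite mean weight, and that its flux exceeds the Metropolis flux on one edge of one $\mathcal S$-problem. Then its limiting estimate $\hat\pi$ on $P_*$ satisfies $\sup_x\hat\pi(x)/\pi(x)=\infty$. Any speedup at all produces unbounded relative bias.

### 4.2 Case B: Schemes That Accept Proposals of Ratio 1

The problem $P_*$ contains arbitrarily slow traps, and one might blame them for Theorem 1. For a natural class of schemes, which includes the Metropolis and Q-type moves, they can be removed.

Consider the unlabeled case with $1\in\mathcal S$. Let $G$ be a standard trap with entry ratio 1, array $Q$, and row sums $q$. For $x\in G$, put $d_x=\sum_{y\in G}Q(x,y)/q(x)$. For $0<\lambda\le1/2$, define an array on $G\cup\{o\}$ by

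$$Q^\lambda(x,y)=\lambda Q(x,y),\qquad Q^\lambda(x,o)=Q^\lambda(o,x)=q(x)(1-\lambda d_x),\qquad x,y\in G.$$

The row sums on $G$ are still $q$.

For each $G$, take a sequence of values of $\lambda$ decreasing to 0, all so small that $\lambda\sum_{y\in G}Q(y,x)\le q(x)/2$ for every $x\in G$. Join all of these arrays at the common state $o$, with positive scale factors that keep the total summable. Call the resulting problem $P_\circ$.

This is an easy problem. From every other state, both the proposal chain and the Metropolis chain jump to $o$ with probability at least $1/2$. The invariant distribution $g$ of the proposal is also close to $\pi$. Indeed, if $v\propto g/\pi$ and $v(o)=1$, then on each piece

$$v(x)=1-\lambda d_x+\lambda\sum_{y\in G}v(y)Q(y,x)/q(x),$$

which gives $1/2\le v\le2$.

*Theorem 2.* Suppose that an unlabeled scheme has $\alpha_1\equiv1$ and is finite-mean consistent on $P_\circ$. Then, on every $\mathcal S$-problem on which it is ergodic, its unweighted stationary distribution on $\mathcal X$ is $\pi$, and

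$$F(x,y)=F(y,x)\le\min\{\pi(x)T(x,y),\ \pi(y)T(y,x)\}.$$

*Proof.* Let $\mu$ be the stationary distribution on $P_\circ$ supplied by Definition 2. Put $\nu=\int\mu(o,dm)K_1^+(m,\cdot)$, which is a nonzero measure. Fix a standard trap $G$ with entry ratio 1, entry state $e$, and mark $z$. For the scheme running in this original trap, define

$$f_t(x)=\int\nu(dm)\,E_{x,m}\{w(M_t)I(X_t=z,\ t<\zeta)\},\qquad x\in G.$$

In both $Q$ and $Q^\lambda$, a visit to $G$ ends at the first exit proposal, because $\alpha_1\equiv1$. A history of $t$ steps inside $G$ therefore has $\lambda^t$ times as much probability under $Q^\lambda$ as under $Q$.

Decompose the stationary weight at the copy of $z$ in $Q^\lambda$ according to the last visit to $o$. There is no remainder term, because $n$ steps avoid $o$ with probability at most $2^{-n}$ and $w$ is integrable. After cancellation of the scale factor, (1) reads

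$$\sum_{x\in G}q(x)(1-\lambda d_x)\sum_{t\ge0}\lambda^tf_t(x)=Cq(z), \tag{10}$$

where $C<\infty$ depends on neither $G$ nor $\lambda$.

The finitely many power series in (10) have nonnegative coefficients and converge at a positive $\lambda$. The left side is thus analytic near 0. Since (10) holds along a sequence tending to 0, we may compare coefficients. Put $a_t=\sum_{x\in G}q(x)f_t(x)$, and note that $q(x)(1-d_x)=I(x=e)$. We obtain

$$a_0=Cq(z),\qquad a_{t+1}=\sum_{x\in G}q(x)d_xf_t(x)=a_t-f_t(e).$$

Hence $\sum_tf_t(e)\le Cq(z)$, that is, $\int\Phi_G\,d\nu\le C$. Lemma 1 now shows that $\Gamma(1)<\infty$.

Turn to an $\mathcal S$-problem on which the scheme is ergodic, and now let $\mu$ be the stationary distribution there. Here $\kappa(x,1)=\mu(x,\mathcal M)/\pi(x)>0$. Lemma 3 gives $\Gamma>0$ and

$$\Gamma(1)\kappa(x,1)\ge\Gamma(s)\kappa(y,s)\quad\text{for all }x,y,s. \tag{11}$$

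With $s=1$ this shows that $\kappa(\cdot,1)$ is constant. Thus $\mu(x,\mathcal M)=\pi(x)$, and so $F(x,y)\le\pi(x)T(x,y)$.

It remains to prove symmetry. Suppose that $\kappa(y,s)>0$ for some $y$. Then $\Gamma(s)<\infty$ by (11), and $\kappa(\cdot,\bar s)>0$ everywhere by Lemma 3(a). Repeating the argument gives $\Gamma(\bar s)<\infty$ and $\kappa(\cdot,s)>0$ everywhere. As in Theorem 1, inequality (5) then gives (9) and

$$\kappa(x,s)=\rho(s)\kappa(y,\bar s)\quad\text{for all }x,y.$$

This identity also holds if $\kappa(\cdot,s)$ and $\kappa(\cdot,\bar s)$ both vanish identically. By (2), $F$ is symmetric. ∎

## 5. A LAW OF LARGE NUMBERS WITH INFINITE MEAN WEIGHT

We now show that the finite mean cannot be dropped from either theorem. The *floor rule* accepts every proposal and updates its weight $W_t\ge1$ by

$$W_{t+1}=\max\{1,\ r(X_t,X_{t+1})W_t\}.$$

Its logarithm is the reflected process that Liu et al. (2001, sec. 6) used to approximate the Q-type move. The tail behavior below is of the type studied by Kesten (1973) and Goldie (1991). We give a direct argument that covers the test problems and is uniform in the target.

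Run $T$ from a state $o$ until its return time $\tau$, and put

$$R_{i,t}=\prod_{j=i}^{t-1}r(X_j,X_{j+1}),\qquad \Xi=\sum_{0\le i\le t\le\tau}R_{i,t}.$$

Call a problem *nonreversible* if the product of the ratios around some closed path differs from 1. Call it *regular* if, in addition, $E_o\Xi<\infty$ for some $o$. Because $\Xi>\tau$, the proposal of a regular problem has an invariant distribution $g$.

*Theorem 3.*

(a) Every finite nonreversible problem is regular. When the scale factors are small enough, so is $P_*$ if $P_0$ is nonreversible, and so is $P_\circ$ if $\mathcal S\ne\{1\}$.

(b) On a regular problem the floor rule is ergodic, with flux $g(x)T(x,y)$ and stationary tail $\mu(W>v)=O(1/v)$. From every initial state, $\hat\pi_n(x)\to\pi(x)$ in probability for all $x$.

(c) Fix a finite nonreversible proposal $T$, and let $W_0=1$. For every $\delta>0$,

$$\sup_\pi P\Big(\max_x\Big|\frac{\hat\pi_n(x)}{\pi(x)}-1\Big|>\delta\Big)\to0,$$

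where the supremum is over all positive targets.

*Proof.* For any path $x_0,\ldots,x_t$,

$$R_{0,t}\prod_{j<t}T(x_j,x_{j+1})=\frac{\pi(x_t)}{\pi(x_0)}\prod_{j<t}T(x_{j+1},x_j). \tag{12}$$

Let $\tau$ denote the first positive time at $o$ from any starting point. On a finite space, (12) gives

$$E_z\sum_{t\le\tau}R_{0,t}\le\frac1{\pi(z)}\sum_x\pi(x)E_x(\tau+1)<\infty.$$

The Markov property then gives $E_o\Xi<\infty$.

In $P_*$ and $P_\circ$, each excursion from $o$ stays in one finite piece. The piece is chosen with probability proportional to its scaled row sum at $o$. Hence small enough scale factors keep $E_o\Xi$ finite. Nonreversibility is inherited from $P_0$ in the first case. In the second, it comes from a triangle through $o$ whose third edge has a ratio other than 1. This proves (a).

For (b), associate with an excursion from $o$ the variables

$$A=R_{0,\tau},\qquad B=\max_{1\le i\le\tau}R_{i,\tau},\qquad C(x)=\sum_{t<\tau}R_{0,t}I(X_t=x).$$

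Then $1\le B\le\Xi$. Recurrence and (12) give

$$EA=1,\qquad EC(x)=\pi(x)/\pi(o).$$

By nonreversibility $A$ is not constant, so $\theta=EA^{1/2}<1$.

Condition on the path up to the first visit to $o$. Index the subsequent iid excursions by $k\ge0$, and let $V_k$ be the weight at the start of excursion $k$. Then

$$V_{k+1}=\max\{A_kV_k,B_k\}. \tag{13}$$

With time measured from the start of that excursion,

$$V_kR_{0,t}\le W_t=\max\Big\{V_kR_{0,t},\ \max_{1\le i\le t}R_{i,t}\Big\}. \tag{14}$$

Thus the weight deposited at $x$ lies between $V_kC_k(x)$ and $V_kC_k(x)+\Xi_k$. The same bounds hold for the total weight, with $\sum_xC_k(x)$ in place of $C_k(x)$.

*Tails and ergodicity.* Let $\Pi_j$ be a product of $j$ independent copies of $A$. Stop this martingale at the first time $J$ at which it exceeds $v$. Markov's inequality for square roots gives

$$\sum_{j\ge0}P(\Pi_j>v)\le\frac{E\{(\Pi_J/v)^{1/2};J<\infty\}}{1-\theta}\le\frac1{(1-\theta)v}.$$

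Expanding (13) and taking a union bound, we find

$$P(V_k>v)\le c_0/v,\qquad c_0=V_0+EB/(1-\theta). \tag{15}$$

Extend the excursions to a two-sided iid sequence. The same bound shows that $V_k^*=\sup_{j<k}B_jA_{j+1}\cdots A_{k-1}$ is finite, with tail $O(1/v)$. It solves (13), and together with the excursions it forms a stationary ergodic sequence. Since $A_0\cdots A_k\to0$ and $B_k\ge1$, we have $V_k=V_k^*$ eventually.

Birkhoff's theorem now gives ergodicity, with $\mu(f)$ equal to the expected sum of $f$ over a stationary excursion, divided by $E\tau$. The flux is $g(x)T(x,y)$ because every proposal is accepted. By (14) and the independence of $V_k^*$ from excursion $k$, the expected number of times in that excursion with $W_t>v$ is $O(E\Xi/v)$. This proves the tail bound.

*Growth of the total weight.* Put $\Sigma_K=\sum_{k<K}V_k$. We have $V_k\ge U_k$, where $U_0=1$ and $U_{k+1}=\max\{A_kU_k,1\}$. As above, $U_k$ eventually agrees with a stationary ergodic solution $U_k^*$.

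If $U_k^*$ had finite mean, then $EA=1$ would force $U_{k+1}^*=A_kU_k^*$ almost surely. Taking square roots and expectations would contradict $\theta<1$. The mean is therefore infinite, and

$$\Sigma_K/K\ge K^{-1}\sum_{k<K}U_k\to\infty\quad\text{almost surely}. \tag{16}$$

*Consistency.* Let $C_k$ denote either $C_k(x)$ or $\sum_xC_k(x)$, and let $\bar c$ be its mean. We claim that for each $\delta>0$ there is an $L$ such that, for every $n$, with probability at least $1-\delta$,

$$\max_{k<n}V_kC_k\le Ln,\qquad \Big|\sum_{k<K}V_kC_k-\bar c\,\Sigma_K\Big|\le\delta\Sigma_K+Ln\quad\text{for all }K\le n. \tag{17}$$

By (15) and independence, we have $V_k\le L_1n$ and $V_kC_k\le L_2n$ for all $k<n$, except with probability at most $c_0/L_1+c_0\bar c/L_2$. Put $Y_k=\min\{V_kC_k,L_2n\}$. Given the earlier excursions, $Y_k$ has variance at most $L_2n\bar cV_k$. When $V_k\le L_1n$, its conditional mean differs from $\bar cV_k$ by at most $V_kE(C_k-L_2/L_1)^+$.

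We use the inequality of Dubins and Savage (1965). If $Z$ is a square-integrable martingale with $Z_0=0$ and predictable variation $\langle Z\rangle$, then for $a,b>0$,

$$P(Z_K\ge a+b\langle Z\rangle_K\text{ for some }K)\le(1+ab)^{-1}.$$

Apply it to the conditionally centered sums of the $Y_k$ and to their negatives, with $a=Ln$ and $b=\delta/(2L_2n\bar c)$. Choosing $L_1$, then $L_2$, then $L$ large proves (17).

The number $K_n$ of excursions completed before time $n$ satisfies $K_n/n\to1/E\tau$. By (16), $\Sigma_{K_n}/n\to\infty$. The initial segment, the unfinished excursion, and the terms $\Xi_k$ together contribute $O_P(n)$. Hence (17) gives

$$\sum_{t<n}W_tI(X_t=x)=\Big\{\frac{\pi(x)}{\pi(o)}+o_P(1)\Big\}\Sigma_{K_n},\qquad \sum_{t<n}W_t=\Big\{\frac1{\pi(o)}+o_P(1)\Big\}\Sigma_{K_n}.$$

This proves (b).

For (c), let $u=\pi/g$, and choose $o$ to minimize $u$. There are only finitely many possible choices of $o$. Let $\tilde r,\tilde A,\tilde B,\tilde C,\tilde\Xi$ be the quantities defined above for the target $g$. They do not involve $\pi$. The rescaled weight $D_t=W_tu(o)/u(X_t)$ satisfies $D_0\le1$ and

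$$D_{t+1}=\max\{u(o)/u(X_{t+1}),\ \tilde r(X_t,X_{t+1})D_t\}.$$

The floor here is at most 1, and it equals 1 at $o$. Hence (13) holds with $A_k=\tilde A_k$ and $1\le B_k\le\tilde B_k$. The sum of $D_t$ over the visits to $x$ in excursion $k$ lies between $V_k\tilde C_k(x)$ and $V_k\tilde C_k(x)+\tilde\Xi_k$. The initial segment and $V_0$ are bounded by their values for the target $g$.

All of the bounds in (15)–(17) can therefore be taken free of $\pi$. Uniformly in $\pi$,

$$\sum_{t<n}D_tI(X_t=x)=\frac{g(x)}{g(o)}\,\Sigma_{K_n}\{1+o_P(1)\}.$$

Multiplying by $u(x)/u(o)$ and normalizing proves (c). ∎

## 6. EXAMPLES

### 6.1 Two Modes on a Ring

On the ring $\{0,1,2,3,4\}$, let $T(x,x+1)=2/3$ and $T(x,x-1)=1/3$. For $H=1,2,\ldots$, take

$$\pi\propto(1,\ e^{-H},\ 2,\ e^{-H},\ e^{-H}).$$

Let $\mathcal S$ consist of 1 and all of the ratios in these unlabeled problems.

Suppose that a scheme satisfies the hypotheses of Theorem 1. By part (b), there is one initial memory distribution from which, for every $H$, it leaves state 0 within $n$ steps with probability at most $3ne^{-H}$. Wherever it is ergodic in this family, its total flux is at most $2e^{-H}$. The floor rule, in contrast, crosses every edge in each direction with frequency at least $1/15$. By Theorem 3(c), it estimates the relative mass of the two modes with a run length that does not depend on $H$.

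The Q-type move is ergodic here, being positive Harris recurrent for finite nonreversible proposals (Liu et al. 2001, thm. 2). It leaves every state within $2+(H+\log4)/\log a$ proposals, so it violates the Metropolis bound for large $H$. Theorem 2 then shows that no positive function of its weight, such as a truncation or a power, can make it finite-mean consistent, even on $P_\circ$.

### 6.2 Temperature Ladders

Let the label be the temperature level. The model then includes schemes that make weighted moves between levels and Metropolis moves within them, as in the applications of Liu et al. (2001). One hopes that the weights will compensate automatically for unknown normalizing constants.

Under the hypotheses of Theorem 1 they cannot do so. The flux is dominated by that of simulated tempering with one fixed correction $\phi$ to the level probabilities. In particular, a level of target probability $p$ is entered with frequency at most $p\max\phi/\min\phi$. The factor $\max\phi/\min\phi$ is the same for all $\mathcal S$-problems on which the scheme is ergodic.

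## 7. DISCUSSION

For ergodic single-chain schemes driven by Metropolis ratios, the exchange described by Liu et al. (2001) is a theorem. Consistency with finite mean weight on one countable test problem imposes the Metropolis bound on the frequency of every move. A weight with all moments of order below 1 is enough to escape that bound.

The hypotheses show what a faster method with integrable weights has to change. It may store further states. For example, one can run $T$ for several steps and accept the endpoint according to the product of the ratios, in the manner of tempered transitions (Neal 1996), or one can keep a population (Liang 2002). It may also give up ergodicity of the memory, as stochastic approximation with decreasing gain does (Liang, Liu, and Carroll 2007). Finally, it may use more information about the states, or tolerate some bias.

Three limits of the results should be noted. First, Theorems 1 and 2 bound transition frequencies, and they do not order asymptotic variances. Second, Theorem 3 concerns the floor rule and gives no rate of convergence. Third, both test problems are countably infinite, although the conclusions apply to finite problems as well. We do not know whether finite-mean consistency on all finite problems, with no uniformity among them, already forces the same conclusions.
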